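\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\W}{\mathcal{W}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On the Geometric Ergodicity of Hamiltonian Monte Carlo\\ without Inwards Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing proofs of geometric ergodicity for Hamiltonian Monte Carlo assume that inward proposals are accepted in the tails, or impose curvature conditions which force this. We show that for potentials of quadratic growth a random integration time removes the need for either. If the potential is regular at infinity and satisfies a Polyak--\L{}ojasiewicz inequality there with constant $m$, then the usual Metropolis-adjusted leapfrog method is geometrically ergodic for all small step-sizes, provided the integration time ranges beyond $1/\sqrt m$. This threshold is sharp. If the step-size is redrawn at each leapfrog step, a Lipschitz gradient and a logarithmic Sobolev inequality suffice. We also classify tails that are homogeneous of degree $\beta$, in any dimension, and find that a curvature condition is needed exactly when $4/3<\beta<2$.
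\end{abstract}

\section{Introduction}

This paper concerns the speed with which Hamiltonian Monte Carlo (HMC) returns from the tails of its target. To sample a density $\pi(x)\propto e^{-U(x)}$ on $\R^d$, the method draws a Gaussian momentum, follows Hamilton's equations for $L$ leapfrog steps of size $\e$, and accepts or rejects the end point according to the error in energy \cite{duane,neal}. Taking $L=1$ gives the Metropolis-adjusted Langevin algorithm (MALA).

Livingstone, Betancourt, Byrne and Girolami \cite[Theorem 2.1]{lbbg} proved that the chain is geometrically ergodic under three assumptions. Their \textbf{A1} asks that $\Pb[L=1]>0$, together with a moment bound. Their \textbf{A2} asks that $\|\nabla U\|$ tend to infinity at most linearly, and that $-\nabla U$ point towards the origin up to an angle bounded away from a right angle. Their \textbf{A3}, \emph{inwards acceptance}, asks that the probability of proposing a move towards the origin which is at risk of rejection vanish in the tails. This last assumption concerns the algorithm rather than the target, and it is hard to check. The authors ask whether the Lyapunov function $e^{sU}$ would make it unnecessary.

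We show that the answer depends on the growth of $U$ and on the integration time. Our main contribution is to remove both inwards acceptance and the condition on the direction of the gradient when $U$ grows quadratically. The mechanism is as follows. Far from the origin the fresh momentum is negligible, so the particle effectively starts at rest. The energy error may at first be positive, in which case short trajectories are rejected. We prove that it can stay positive only while the particle gains speed at least as fast as it would under a constant force. This soon exhausts the available potential energy, so some trajectory of moderate length has a negative error and is accepted.

\subsection{Literature review}

Inwards acceptance goes back to the study of MALA by Roberts and Tweedie \cite{rt-mala}. The closest work to ours is that of Durmus, Moulines and Saksman \cite{dms}. They verify it for HMC when $U$ is a perturbed quadratic, or when, for some $\beta\in(1,2]$, $a>0$ and all large $\|x\|$,
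\begin{equation}\label{eq:dms}
\langle\nabla U(x),x\rangle\ge a\|x\|^\beta,\qquad
\langle\nabla U(x),\nabla^2U(x)\nabla U(x)\rangle\ge a\|x\|^{3\beta-4},
\end{equation}
with matching upper bounds on the second and third derivatives. Durmus and Moulines \cite{dm} treat MALA when the Hessian is positive definite outside a ball. Results for the No-U-Turn sampler under tail conditions of a similar kind are given in \cite{dgksv,gruffaz}. Our Theorems \ref{thm:fixed} and \ref{thm:redrawn} need neither inequality in \eqref{eq:dms}. They do not subsume \cite{dms,dm}, which allow a deterministic $L$.

Randomising the integration time was proposed by Mackenzie \cite{mackenzie} as a cure for resonances. Bou-Rabee and Sanz-Serna \cite{rhmc} prove geometric ergodicity for a randomised scheme with exact flow, where nothing is rejected. For the adjusted leapfrog scheme, Bou-Rabee \cite{br} obtains mixing times from a warm start for convex potentials, and shows that the cost at a fixed step-size deteriorates if the Hessian is irregular. Step-sizes drawn once per transition are studied in \cite{glr,qin}. The use we make of randomisation, to control the sign of the energy error in the tails, appears to be new.

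Several tools are borrowed. The function $e^{sU}$ was used for the random walk Metropolis in \cite{rt-rwm,jh}, and Theorem \ref{thm:criterion} is modelled on the criterion of Jarner and Hansen \cite{jh}. The function $G$ in \eqref{eq:G} is, up to sign, the classical first correction in the modified Hamiltonian \cite{lr}. Our treatment of it is in the spirit of the virial argument applied to the exact flow in \cite[Section 6]{lbbg}.

\subsection{Notation}

Throughout $U\in C^1(\R^d)$ is bounded below, and we add a constant so that $U\ge1$. We write $\|\cdot\|$ for Euclidean and operator norms, $D^kU$ for the $k$th derivative, and $u^+=\max(u,0)$. Convergence in $C^k_{\rm loc}$ means locally uniform convergence of all derivatives up to order $k$. The symbols $\Pb$ and $\E$ refer to the randomness in a single proposal. A kernel $P$ is \emph{geometrically ergodic} if there are $\rho<1$ and a finite function $C$ such that, for $\pi$-a.e.\ $x$ and all $n$,
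\begin{equation}\label{eq:ge}
\|P^n(x,\cdot)-\pi(\cdot)\|_{TV}\le C(x)\rho^n .
\end{equation}

\section{Overview of Main Results}

A proposal is computed from a \emph{schedule} $\be=(\e_1,\dots,\e_L)$ of positive leapfrog step-sizes, with integration time $T=\e_1+\dots+\e_L$. The law of the schedule is always independent of position and momentum, and invariant under reversing the order of the steps. HMC with a \emph{fixed step-size} takes every $\e_k=\e$ and $L$ random, which is Algorithm 1 of \cite{lbbg}. We use the following assumptions.

\medskip
\noindent\textbf{B1} \emph{It holds that $m:=\liminf_{\|x\|\to\infty}\|\nabla U(x)\|^2/(2U(x))>0$.}

\medskip
\noindent\textbf{B2} \emph{$U=U_0+U_1$, where $U_0,U_1\in C^1(\R^d)$, $\nabla U_0$ is $M$-Lipschitz, and $\|\nabla U_1(x)\|=o(\|x\|)$.}

\medskip
\noindent\textbf{B3} \emph{In \textbf{B2}, $U_0\in C^3(\R^d)$. Moreover there are $A<\infty$ and a function $\omega$ with $\omega(0+)=0$ such that, whenever $\|x\|\ge1$ and $\|x'-x\|\le\delta\|x\|$ with $\delta\le1/2$,}
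\begin{equation}\label{eq:B3}
\|x\|\,\|D^3U_0(x)\|\le A,\qquad \|x\|\,\|D^3U_0(x')-D^3U_0(x)\|\le\omega(\delta).
\end{equation}

\begin{thm}\label{thm:fixed}
Assume \textbf{B1}--\textbf{B3} and let $T_*>1/\sqrt m$. There is an $\e_0\in(0,T_*]$ such that HMC with any fixed step-size $\e\le\e_0$ is geometrically ergodic, provided $\Pb[L=\ell]>0$ for every integer $1\le\ell\le T_*/\e$.
\end{thm}

Assumption \textbf{B1} is the Polyak--\L{}ojasiewicz inequality at infinity. Given \textbf{B2}, it follows from the first inequality in \eqref{eq:dms} with $\beta=2$. Assumption \textbf{B3} concerns regularity only. It holds if $U_0$ is $C^3$ and homogeneous of degree two outside a ball, or if $D^kU_0(x)=O(\|x\|^{2-k})$ for $k=3,4$.

For an example, take polar coordinates $(\varrho,\phi)$ in the plane, put $\vartheta=\phi-4\log\varrho$, and let $U=\varrho^2(2+\cos\vartheta)$ outside a ball. The radial and angular components of $\nabla U$ are $\varrho(4+2\cos\vartheta+4\sin\vartheta)$ and $-\varrho\sin\vartheta$. They never vanish together, and \textbf{B1}--\textbf{B3} hold. The radial component changes sign on every large circle, so both \textbf{A2} and \eqref{eq:dms} fail.

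Further randomisation removes \textbf{B3}. We say that step-sizes are \emph{redrawn} from a law $\nu$ on $(0,\infty)$ if, given $L$, they are independent with law $\nu$.

\begin{thm}\label{thm:redrawn}
Assume \textbf{B1} and \textbf{B2}, and let $\nu((0,h))>0$ for every $h>0$. There is an integer $N\ge1$ such that HMC with step-sizes redrawn from $\nu$ is geometrically ergodic, provided $\Pb[L=\ell]>0$ for $1\le\ell\le N$. The assumptions on $U$ hold whenever $\nabla U$ is Lipschitz and $\pi$ satisfies a logarithmic Sobolev inequality.
\end{thm}

Thus a single algorithm, with $\nu$ uniform on $(0,1)$ and $L$ geometric, say, is geometrically ergodic for all of these targets. The next result shows that in Theorem \ref{thm:fixed} the time threshold cannot be lowered and \textbf{B3} cannot be omitted.

\begin{thm}\label{thm:negative}
(i) For each $\theta\in(0,1)$ there is a smooth potential on $\R$ satisfying \textbf{B1}--\textbf{B3} for which no schedule law with $T\le\theta/\sqrt m$ gives a geometrically ergodic chain.

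(ii) There is a smooth potential on $\R$, with $U''$ bounded and $|U'(x)-x|\le|x|/2$, and there are arbitrarily small fixed step-sizes, for which no law of $L$ gives a geometrically ergodic chain.
\end{thm}

Both examples satisfy the conditions on the gradient in \textbf{A2}, so \textbf{A3} cannot simply be deleted from the theorem of \cite{lbbg}. For the potential in (i) and any small $\e$, MALA is not geometrically ergodic while HMC as in Theorem \ref{thm:fixed} is. Extra leapfrog steps can therefore create geometric ergodicity, in contrast with the picture suggested in \cite[Section 2]{lbbg}.

When the gradient does point inwards, \textbf{A3} can be weakened to a condition which is also necessary. Write $\alpha$ for the acceptance probability of a proposal made from $x$.

\begin{thm}\label{thm:criterion}
Suppose that $\Pb[L=1]>0$, that $\|\nabla U(x)\|\to\infty$ as $\|x\|\to\infty$, and that
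\[
c:=\liminf_{\|x\|\to\infty}\frac{\langle\nabla U(x),x\rangle}{\|\nabla U(x)\|\|x\|}>0,\qquad
S:=\limsup_{\|x\|\to\infty}\frac{\|\nabla U(x)\|}{\|x\|}<\infty .
\]
Then HMC is geometrically ergodic if
\begin{equation}\label{eq:acc}
\liminf_{\|x\|\to\infty}\E\big[\alpha\,\mathbf 1\{2ST^2<c\}\big]>0 .
\end{equation}
If $2ST^2<c$ almost surely, as is automatic when $S=0$, then \eqref{eq:acc} is also necessary.
\end{thm}

This contains the theorem of \cite{lbbg}; see Remark \ref{rem:contains}. Finally we classify the multivariate version of the exponential family studied in \cite{rt-mala,lbbg}.

\begin{thm}\label{thm:homog}
Let $W\in C^3(\R^d\setminus\{0\})$ be positive and homogeneous of degree $\beta>0$, and let $U-W$ be constant outside a ball. Put $\kappa=\langle\nabla W,\nabla^2W\,\nabla W\rangle$ and suppose $\Pb[L=1]>0$.
\begin{enumerate}
\item[(i)] If $1\le\beta\le4/3$, HMC is geometrically ergodic.
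\item[(ii)] If $4/3<\beta<2$, it is geometrically ergodic if and only if $\kappa\ge0$ everywhere.
\item[(iii)] If $\beta=2$, Theorems \ref{thm:fixed} and \ref{thm:redrawn} apply with $m=2\min_{\|y\|=1}W(y)$, whatever the sign of $\kappa$.
\item[(iv)] If $\beta<1$ or $\beta>2$, HMC is not geometrically ergodic.
\end{enumerate}
\end{thm}

For a fixed step-size, the case $\kappa>0$ with $1<\beta\le2$ is due to \cite{dms}, and part (iv) is essentially due to \cite{lbbg}. The condition in (ii) can fail. For $W=\varrho^\beta F(\phi)$ in the plane, the value of $\kappa$ on the unit circle is
\[
\beta(\beta-1)F(\beta^2F^2+F'^2)+F'^2(\beta^2F+F''),
\]
which is negative at $\phi=\pi/(4k)$ if $F=2+\cos k\phi$ and $k$ is large.

\section{Preliminaries}

We use three known results about a kernel $P$ on $\R^d$ with invariant density $\pi$. The first follows from \cite[Theorems 15.0.1 and 16.0.1]{mt}.

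\begin{prop}\label{prop:mt}
Suppose that $P$ is $\pi$-irreducible and aperiodic and that compact sets are small. If $V\ge1$ is continuous, $PV/V$ is bounded and $\limsup_{\|x\|\to\infty}PV(x)/V(x)<1$, then \eqref{eq:ge} holds for every $x$, with $C$ a multiple of $V$.
\end{prop}

All our positive results are obtained in this way with $V=e^{sU}$ and $s>0$ small. The negative ones rest on \cite[Theorem 5.1]{rt-rwm} and on \cite{jt}, respectively.

\begin{prop}\label{prop:stuck}
If the $\pi$-essential supremum of $P(x,\{x\})$ is one, then $P$ is not geometrically ergodic.
\end{prop}

\begin{prop}\label{prop:tight}
If $\sup_xP(x,\{x':\|x'-x\|>R\})\to0$ as $R\to\infty$ and $P$ is geometrically ergodic, then $\int e^{s\|x\|}\pi(dx)<\infty$ for some $s>0$.
\end{prop}

\section{Hamiltonian Monte Carlo}

Let $H(x,p)=U(x)+\|p\|^2/2$. From the current point $x_0$, draw $p_0\sim N(0,I)$ and an independent schedule $\be$. Writing $g_k=\nabla U(x_k)$, compute for $k=1,\dots,L$
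\[
x_k=x_{k-1}+\e_kp_{k-1}-\frac{\e_k^2}{2}g_{k-1},\qquad p_k=p_{k-1}-\frac{\e_k}{2}(g_{k-1}+g_k).
\]
The \emph{energy error} is $\Delta=\Delta_U(x_0,p_0;\be):=H(x_L,p_L)-H(x_0,p_0)$. The chain moves to $x_L$ with probability $\alpha=e^{-\Delta^+}$ and otherwise stays at $x_0$. Call its kernel $P$.

The map which sends $(x_0,p_0)$ to $(x_L,-p_L)$ and reverses the schedule is an involution. It preserves the product of Lebesgue measure and the schedule law, so $P$ is $\pi$-reversible \cite{tierney}. The rejection probability $r(x)=1-\E\alpha$ is continuous by dominated convergence. Hence, by Proposition \ref{prop:stuck},
\begin{equation}\label{eq:rej}
\sup\nolimits_x r(x)=1\quad\Longrightarrow\quad P\text{ is not geometrically ergodic.}
\end{equation}

\subsection{The proposal and its energy error}

The following identities are standard for equal steps. Put $t_k=\e_1+\dots+\e_k$ and $w_k=(\e_k+\e_{k+1})/2$, with $t_0=\e_0=\e_{L+1}=0$.

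\begin{prop}
We have $\sum_{i<k}w_i(t_k-t_i)=t_k^2/2$ and
\begin{gather}
x_k=x_0+t_kp_0-\sum_{i<k}w_i(t_k-t_i)g_i,\qquad p_L=p_0-\sum_{i=0}^Lw_ig_i,\label{eq:traj}\\
\Delta=\sum_{k=1}^L\Big\{\tau(x_{k-1},x_k)+\frac{\e_k^2}{8}\big(\|g_k\|^2-\|g_{k-1}\|^2\big)\Big\},\label{eq:energy}
\end{gather}
where $\tau(x,x')=U(x')-U(x)-\frac12\langle\nabla U(x)+\nabla U(x'),x'-x\rangle$. If $U$ is $C^3$ near the segment from $x$ to $x+v$, then
\begin{equation}\label{eq:tau}
\tau(x,x+v)=-\frac12\int_0^1u(1-u)\,D^3U(x+uv)[v,v,v]\,du .
\end{equation}
Finally, if $U^R(y):=U(Ry)/R^2$, then
\begin{equation}\label{eq:scale}
\Delta_U(Ry,p;\be)=R^2\Delta_{U^R}(y,p/R;\be).
\end{equation}
\end{prop}

\begin{proof}
The first identity is the trapezium rule for a linear function. The velocity $v_k=(x_k-x_{k-1})/\e_k$ equals $p_0-\sum_{i<k}w_ig_i$, which gives \eqref{eq:traj}. Expanding the squares of $p_{k-1}=v_k+\e_kg_{k-1}/2$ and $p_k=v_k-\e_kg_k/2$ gives \eqref{eq:energy}. Equation \eqref{eq:tau} is the remainder in the trapezium rule. Since $\nabla U^R(y)=\nabla U(Ry)/R$, dividing a trajectory for $U$ by $R$ gives a trajectory for $U^R$, whence \eqref{eq:scale}.
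\end{proof}

\section{Results for a position-independent schedule}

\subsection{$\pi$-irreducibility}

As in \cite{lbbg}, we use the one-step proposals. With $L=1$ and step-size $\e$, accepted moves from $x$ to $x'$ have a sub-probability density which is positive and jointly continuous in $(x,x',\e)$. Suppose $\Pb[L=1]>0$, and restrict $\e$ to a compact subset of $(0,\infty)$ of positive probability. For each closed ball $D$ we obtain $\eta>0$ such that $P(x,\cdot)\ge\eta\,\mathrm{Leb}(\cdot\cap D)$ for all $x\in D$. So $P$ is $\pi$-irreducible and aperiodic, and compact sets are small.

\subsection{Geometric ergodicity}

We begin with an abstract condition, which says that the chain has a fixed chance of making a large descent. We then verify it in each setting.

\begin{thm}\label{thm:descent}
Suppose that $\Pb[L=1]>0$ and that, for some $a>0$,
\begin{equation}\label{eq:descent}
\liminf_{\|x\|\to\infty}P\big(x,\{U\le U(x)-B\}\big)\ge a\quad\text{for every }B>0 .
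\end{equation}
Then HMC is geometrically ergodic.
\end{thm}

\begin{proof}
Let $V=e^{sU}$ with $0<s<1$, and put $D=U(x_L)-U(x_0)$ and $K_0=\|p_0\|^2/2$. Then $PV/V=1+\E[\alpha(e^{sD}-1)]$ and $D\le\Delta^++K_0$. Using $e^{su}-1\le s(e^u-1)$,
\[
\alpha(e^{sD}-1)^+\le e^{-(1-s)\Delta^+}(e^{sK_0}-1)+e^{-\Delta^+}(e^{s\Delta^+}-1)\le e^{sK_0}-1+s .
\]
Since $\E e^{sK_0}=(1-s)^{-d/2}$, keeping the negative part only where $D\le-B$ gives
\begin{equation}\label{eq:drift}
\frac{PV(x)}{V(x)}\le(1-s)^{-d/2}+s-(1-e^{-sB})\,P\big(x,\{U\le U(x)-B\}\big).
\end{equation}
In particular $PV/V$ is bounded. Letting $\|x\|\to\infty$ and then $B\to\infty$, we find $\limsup PV/V\le(1-s)^{-d/2}+s-a$. This is less than one for small $s$, and Proposition \ref{prop:mt} applies.
\end{proof}

\subsubsection{Potentials of quadratic growth}

Assume \textbf{B1} and \textbf{B2}. Let $\W$ be the set of limits in $C^1_{\rm loc}(\R^d)$ of sequences $U^{R_j}$ with $R_j\to\infty$.

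\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Proposition \ref{prop:fixed} below shows that, for small $\e$, every $W\in\W$ and every unit vector $y$, some trajectory of length at most $T_*$ from $(y,0)$ has negative energy error. That number of steps has positive probability, so Lemma \ref{lem:transfer}(i) gives the result.
\end{proof}

\begin{lem}\label{lem:compact}
Every sequence $U^{R_j}$ with $R_j\to\infty$ has a convergent subsequence, and $\W$ is compact in $C^1_{\rm loc}(\R^d)$. Each $W\in\W$ has an $M$-Lipschitz gradient and satisfies
\begin{equation}\label{eq:W}
\nabla W(0)=0,\qquad \|\nabla W(y)\|^2\ge2mW(y)\ge m^2\|y\|^2 .
\end{equation}
Under \textbf{B3}, each $W\in\W$ is $C^3$ away from the origin, and convergence in $\W$ implies convergence in $C^3_{\rm loc}(\R^d\setminus\{0\})$.
\end{lem}

\begin{proof}
By \textbf{B2}, $U_1^R\to0$ in $C^1_{\rm loc}$, the gradients $\nabla U_0^R$ are $M$-Lipschitz, and $U_0^R(0)$ and $\nabla U_0^R(0)$ tend to zero. The Arzel\`a--Ascoli theorem gives the convergent subsequences and the relative compactness of $\W$, which is closed because it is a set of limit points. The bounds \eqref{eq:B3} hold for $U_0^R$ on $\|x\|\ge1/R$ with the same $A$ and $\omega$. By Arzel\`a--Ascoli again they pass to every $W\in\W$, and they then imply the last assertion.

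The first inequality in \eqref{eq:W} follows from \textbf{B1}. For the second, take $0<\lambda<\sqrt{m/2}$, so that $\|\nabla\sqrt U\|>\lambda$ outside a ball of some radius $R_\lambda$. Given $x$, a minimiser $x'$ of $\sqrt U+\lambda\|\cdot-x\|$ has $\|\nabla\sqrt U(x')\|\le\lambda$, and so lies in that ball. Hence $\sqrt{U(x)}\ge\lambda\|x'-x\|\ge\lambda(\|x\|-R_\lambda)$, and $W(y)\ge\lambda^2\|y\|^2$. Now let $\lambda\uparrow\sqrt{m/2}$. (This also shows that $m$ is finite.)
\end{proof}

\begin{lem}\label{lem:transfer}
(i) If $\Pb[L=1]>0$, and $\Pb[\Delta_W(y,0;\be)<0]>0$ for every $W\in\W$ and unit vector $y$, then HMC is geometrically ergodic.

(ii) If $\Delta_W(y,0;\be)>0$ almost surely for some $W\in\W$ and $y\ne0$, then it is not.
\end{lem}

\begin{proof}
If $U^{R_j}\to W$ and $y_j\to y$, then \eqref{eq:scale} gives, for every $p_0$ and $\be$,
\begin{equation}\label{eq:limit}
R_j^{-2}\Delta_U(R_jy_j,p_0;\be)\to\Delta_W(y,0;\be).
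\end{equation}
For (i), let $a=\liminf_{\|x\|\to\infty}\Pb[\Delta_U(x,p_0;\be)\le-\|x\|]$. Choose points $R_jy_j$ with $\|y_j\|=1$ along which this lower limit is attained, and pass to a subsequence on which $U^{R_j}$ and $y_j$ converge. By \eqref{eq:limit} and Fatou's lemma, $a\ge\Pb[\Delta_W(y,0;\be)<0]>0$. A proposal with $\Delta\le-\|x\|$ is accepted and has $U(x_L)-U(x)\le\|p_0\|^2/2-\|x\|$. So \eqref{eq:descent} holds.

For (ii), \eqref{eq:limit} gives $r(R_jy)\to1$, and \eqref{eq:rej} applies.
\end{proof}

It remains to find a negative energy error. Fix $W\in\W$ and $y\ne0$, and let $(y(t),q(t))$ be the exact trajectory from rest:
\[
\dot y=q,\qquad\dot q=-f,\qquad f(t):=\nabla W(y(t)),\qquad y(0)=y,\quad q(0)=0 .
\]
Put $\gamma=\|f(0)\|>0$. As $f$ is locally Lipschitz, we can define for almost every $t$
\begin{equation}\label{eq:G}
G(t)=\frac1{24}\|f(t)\|^2-\frac1{12}\langle q(t),\dot f(t)\rangle,\qquad G(0)=\frac{\gamma^2}{24}.
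\end{equation}
The next lemma is the central step.

\begin{lem}\label{lem:fall}
If $G\ge G(0)$ almost everywhere on a bounded interval $(0,t_1)$, then $\|f(t)\|\ge\gamma$ and $\|q(t)\|\ge\gamma t$ on $[0,t_1]$. Consequently $t_1\le1/\sqrt m$.
\end{lem}

\begin{proof}
Let $K=\|q\|^2/2$. Then $\dot K=-\langle q,f\rangle$ is Lipschitz on $[0,t_1]$, and almost everywhere
\[
2\ddot K=2\|f\|^2-2\langle q,\dot f\rangle=\|f\|^2+24G\ge\|f\|^2+\gamma^2 .
\]
Since $K(0)=\dot K(0)=0$, both $K$ and $\dot K$ are positive on $(0,t_1]$. The Cauchy--Schwarz inequality gives $\dot K^2\le2K\|f\|^2$. The function $F=(\dot K^2-2\gamma^2K)/\sqrt K$ is locally Lipschitz on $(0,t_1]$, and
\[
\dot F=\frac{\dot K}{\sqrt K}\Big(2\ddot K-\gamma^2-\frac{\dot K^2}{2K}\Big)\ge0 .
\]
Also $|F|\le2\sqrt K(\|f\|^2+\gamma^2)\to0$ as $t\downarrow0$. Hence $F\ge0$, which means that
\[
\|f\|\ge\frac{\dot K}{\sqrt{2K}}=\frac{d}{dt}\|q\|\ge\gamma .
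\]
This proves the first claim. By conservation of energy and \eqref{eq:W}, $\gamma^2t_1^2\le\|q(t_1)\|^2\le2W(y)\le\gamma^2/m$.
\end{proof}

\begin{lem}\label{lem:expand}
Let $W_j\to W$ in $\W$, $y_j\to y$ and $h_j\downarrow0$. Fix $t>0$, and let $\be_j$ consist of $n_j=\lfloor t/h_j\rfloor$ steps of size $h_j$. The leapfrog iterates for $W_j$ from $(y_j,0)$ satisfy
\begin{equation}\label{eq:conv}
\max_{k\le n_j}\big\|(x_k,p_k)-(y(kh_j),q(kh_j))\big\|\to0 .
\end{equation}
If \textbf{B3} holds and $y(\cdot)$ avoids the origin on $[0,t]$, then also $h_j^{-2}\Delta_{W_j}(y_j,0;\be_j)\to G(t)-G(0)$.
\end{lem}

\begin{proof}
One leapfrog step for $W_j$ is a Lipschitz map with constant $1+O(h_j)$. Applied at a point of the exact trajectory for $W$, it commits an error $o(h_j)$, uniformly on $[0,t]$. The discrete Gr\"onwall inequality gives \eqref{eq:conv}.

Under the further hypotheses, the segments $[x_{k-1},x_k]$ eventually lie in a fixed compact subset of $\R^d\setminus\{0\}$, on which $D^3W_j\to D^3W$ uniformly. Also $(x_k-x_{k-1})/h_j-q(kh_j)\to0$ uniformly in $k$. Substituting \eqref{eq:tau} into \eqref{eq:energy} therefore gives a Riemann sum and a telescoping sum, and
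\[
h_j^{-2}\Delta_{W_j}(y_j,0;\be_j)\to-\frac1{12}\int_0^tD^3W(y(u))[q,q,q]\,du+\frac18\big(\|f(t)\|^2-\gamma^2\big).
\]
Here $\dot f=\nabla^2W\,q$, so that $\frac{d}{dt}\big(\langle q,\dot f\rangle+\|f\|^2\big)=D^3W[q,q,q]$. The limit is thus $G(t)-G(0)$.
\end{proof}

\begin{prop}\label{prop:fixed}
Assume \textbf{B1}--\textbf{B3} and let $T_*>1/\sqrt m$. For all sufficiently small $\e$, every $W\in\W$ and every unit vector $y$, there is $1\le\ell\le T_*/\e$ such that $\ell$ steps of size $\e$ for $W$ from $(y,0)$ have negative energy error.
\end{prop}

\begin{proof}
Otherwise there are step-sizes $h_j\downarrow0$, potentials $W_j\in\W$ and unit vectors $y_j$ for which all these errors are non-negative. By compactness we may assume $W_j\to W$ and $y_j\to y$. Let $t_1>0$ be the smaller of $T_*$ and the first time at which the exact trajectory for $(W,y)$ reaches the origin. Lemma \ref{lem:expand} gives $G\ge G(0)$ on $(0,t_1)$. By Lemma \ref{lem:fall}, $t_1\le1/\sqrt m<T_*$, so $y(t_1)=0$ and $f(t_1)=0$. This contradicts the bound $\|f(t_1)\|\ge\gamma$ of the same lemma.
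\end{proof}

\subsubsection{Gradients which point inwards}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Fix $p_0$ and a schedule with $2ST^2<c$, and choose $S'>S$ with $2S'T^2<c$. We claim that for large $\|x_0\|$ we have $\|x_k-x_0\|\le c\|x_0\|/3$ for all $k$. If this holds for $i<k$, then $\frac23\|x_0\|\le\|x_i\|\le\frac43\|x_0\|$ and $\|g_i\|\le\frac43S'\|x_0\|$ for those $i$. So \eqref{eq:traj} gives
\[
\|x_k-x_0\|\le T\|p_0\|+\tfrac23S'T^2\|x_0\|\le\tfrac c3\|x_0\|,
\]
and the claim follows by induction. Consequently, for large $\|x_0\|$,
\[
\langle g_k,x_0\rangle\ge\tfrac{3c}4\|g_k\|\|x_k\|-\tfrac c3\|g_k\|\|x_0\|\ge\tfrac c6\|g_k\|\|x_0\| .
\]
By \eqref{eq:traj}, $\|p_L-p_0\|\ge cw_0\|g_0\|/6\to\infty$.

On the event $U(x_L)>U(x_0)-B$ we have $\alpha\le\exp(B+\|p_0\|^2/2-\|p_L\|^2/2)$, which tends to zero. By dominated convergence,
\[
P\big(x,\{U\le U(x)-B\}\big)\ge\E\big[\alpha\mathbf 1\{2ST^2<c\}\big]-o(1),
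\]
so \eqref{eq:acc} implies \eqref{eq:descent}. Necessity follows from \eqref{eq:rej}.
\end{proof}

\begin{rem}\label{rem:contains}
Take a fixed step-size with $2S\e^2<c$, and put $h=\e^2/2$. For fixed $p_0$,
\[
\|x_1\|^2-\|x_0\|^2\le-h\|g_0\|\|x_0\|\big(2c-hS-o(1)\big)+O(\|x_0\|),
\]
which is eventually negative. One-step proposals therefore move inwards with probability tending to one, and \textbf{A3} makes the left side of \eqref{eq:acc} at least $\Pb[L=1]$. This recovers \cite[Theorem 2.1]{lbbg} without its moment assumption, with $2S\e^2<c$ as an explicit form of its small step-size condition.
\end{rem}

\subsubsection{Homogeneous tails}

\begin{proof}[Proof of Theorem \ref{thm:homog}]
Euler's identity $\langle\nabla W(x),x\rangle=\beta W(x)$ shows that $\|\nabla W(x)\|$ is of exact order $\|x\|^{\beta-1}$ and that $c>0$ in Theorem \ref{thm:criterion}. That theorem therefore applies with $S=0$ when $1<\beta<2$. Write $x_0=Ry$ with $\|y\|=1$. The estimates below hold for fixed $(p_0,\be)$ as $R\to\infty$, uniformly in $y$.

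Let $1\le\beta<2$. Induction in \eqref{eq:traj} gives $x_k-x_0=O(R^{\beta-1})$. Hence $g_k-g_0=O(R^{2\beta-3})$ and
\begin{equation}\label{eq:local}
x_k-x_0=t_kp_0-\tfrac12t_k^2g_0+O(R^{2\beta-3}).
\end{equation}
Put $\zeta=\nabla^2W\,\nabla W$. The function $\|\nabla W\|^2$ has gradient $2\zeta=O(R^{2\beta-3})$ and Hessian $O(R^{2\beta-4})$ near $x_0$, so
\[
\|g_k\|^2-\|g_0\|^2=-t_k^2\kappa(x_0)+O(R^{2\beta-3}+R^{4\beta-6}).
\]
Each $\tau$ in \eqref{eq:energy} is $O(R^{4\beta-6})$ by \eqref{eq:tau}. With $C_\be=\frac18\sum_k\e_k^2(t_k^2-t_{k-1}^2)>0$, we obtain
\begin{equation}\label{eq:homog}
\Delta=-C_\be\,\kappa(y)R^{3\beta-4}+O(R^{2\beta-3}+R^{4\beta-6}).
\end{equation}
This leading term appears for equal steps in \cite{lbbg,dms}. The remainder is $o(R^{3\beta-4})$ if $\beta>1$.

(i) If $1<\beta\le4/3$, then $\Delta$ stays bounded, and Fatou's lemma gives \eqref{eq:acc}. If $\beta=1$, then $\alpha\to1$. Along any sequence with $y\to y_*$, \eqref{eq:local} gives
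\[
D=U(x_L)-U(x_0)\to T\langle g,p_0\rangle-\tfrac12T^2\|g\|^2,\qquad g=\nabla W(y_*)\ne0 .
\]
Take $V=e^{sU}$ with $0<s<1$. Since $\alpha e^{sD}\le e^{s\|p_0\|^2/2}$, dominated convergence gives
\[
PV/V\to\E\exp\big(-\tfrac12s(1-s)T^2\|g\|^2\big)<1 .
\]
The sphere is compact, so $\limsup PV/V<1$. The ratio is bounded by \eqref{eq:drift}, and Proposition \ref{prop:mt} applies.

(ii) If $\kappa(y)<0$ for some $y$, then $r(Ry)\to1$ by \eqref{eq:homog}, and \eqref{eq:rej} applies. Suppose instead that $\kappa\ge0$. Take a single step of size $\e$, and put $h=\e^2/2$ and $\chi=D^3W[\nabla W,\nabla W,\nabla W]$. Then $x_1-x_0=-hg_0+\e p_0$ with $\|g_0\|\to\infty$. Taylor expansion gives, with all functions evaluated at $x_0$,
\begin{align*}
\tau(x_0,x_1)&=\tfrac1{12}h^3\chi+o(R^{4\beta-6}),\\
\|g_1\|^2-\|g_0\|^2&=-2h\kappa+2\e\langle\zeta,p_0\rangle+h^2(\|\zeta\|^2+\chi)+o(R^{4\beta-6}).
\end{align*}
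So if $\langle\zeta(y),p_0\rangle\le0$, then
\begin{equation}\label{eq:second}
\Delta\le-\tfrac12h^2\kappa(y)R^{3\beta-4}+h^3\big(\tfrac13\chi(y)+\tfrac14\|\zeta(y)\|^2+o(1)\big)R^{4\beta-6}.
\end{equation}
A zero of $\kappa$ is a minimum, so there $0=\langle\nabla\kappa,\nabla W\rangle=\chi+2\|\zeta\|^2$. Moreover $\zeta$ never vanishes, because $\langle\zeta(y),y\rangle=(\beta-1)\|\nabla W(y)\|^2$. Thus $\frac13\chi+\frac14\|\zeta\|^2=-\frac5{12}\|\zeta\|^2<0$ on the zero set of $\kappa$. By compactness this coefficient is below a negative constant on an open neighbourhood of that set in the sphere. Off the neighbourhood $\kappa$ is bounded away from zero, and $3\beta-4>4\beta-6$. Hence the right side of \eqref{eq:second} is negative for large $R$, uniformly in $y$.

At least one of the momenta $p_0$ and $-p_0$ therefore gives $\alpha=1$ for large $R$. By symmetry and Fatou's lemma, $\liminf\E\alpha\ge\Pb[L=1]/2$, which is \eqref{eq:acc}.

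(iii) Assumptions \textbf{B2} and \textbf{B3} hold with $U_0$ any $C^3$ function equal to $W$ outside a ball. On the unit sphere $\|\nabla W\|\ge2W$, with equality where $W$ is least. This gives the value of $m$.

(iv) We follow \cite{lbbg}. If $\beta<1$, then $\|x_L-x_0\|\le T\|p_0\|+\frac12T^2\sup\|\nabla U\|$ and $\pi$ has no exponential moment, so Proposition \ref{prop:tight} applies. If $\beta>2$, induction shows that the term with $i=k-1$ dominates the expression for $x_k$ in \eqref{eq:traj}, and that $\|x_k\|/\|x_{k-1}\|\to\infty$. Then $\Delta\ge U(x_L)-U(x_0)-\|p_0\|^2/2\to\infty$, and \eqref{eq:rej} applies.
\end{proof}

\subsection{Necessary conditions for geometric ergodicity}

\subsubsection{Short trajectories}

The conclusion of Lemma \ref{lem:fall} is an equality under a constant force. We therefore build a potential with long, slightly concave stretches at every scale.

\begin{proof}[Proof of Theorem \ref{thm:negative}(i)]
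Choose $\delta>0$ with $\theta^2(1+\delta)(1+2\delta)\le1-3\delta$, and put $\Lambda=2/\delta$. Define a continuous function $\psi_0$ on $(0,\infty)$ by requiring that
\[
\psi_0(y)=1+\delta(1-y)\ \text{ on }[\delta,1],\qquad\psi_0\text{ is affine on }[1,2],\qquad\psi_0(\Lambda y)=\Lambda\psi_0(y).
\]
Checking on $[\delta,2]$ shows that $\psi_0(y)\ge y$, and that $\psi_0(y')\le(1+\delta)\psi_0(y)$ for $y'\le y$. Hence
\[
\frac{\psi_0(y)^2}{2\int_0^y\psi_0}\ge\frac{\psi_0(y)}{2(1+\delta)y}\ge\frac1{2+2\delta}.
\]
Round the corners of $\psi_0$ to obtain a smooth $\psi>0$ which obeys the same scaling relation and equals $\psi_0$ on $I=[2\delta,1-\delta]$. Let $W(y)=\int_0^{|y|}\psi$, and let $U\ge1$ be smooth and equal to $1+W$ outside $[-1,1]$. By scaling, $U^{(k)}(x)=O(|x|^{2-k})$ for every $k$, so \textbf{B2} and \textbf{B3} hold, and $W\in\W$. If $\psi/\psi_0$ is uniformly close enough to one, then $m=\inf_{y>0}\psi^2/(2W)\ge1/(2+4\delta)$.

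Run any schedule with $T\le\theta/\sqrt m$ for $W$ from $(1-\delta,0)$. On $I$ the gradient lies in $[1,1+\delta]$, and $(1+\delta)T^2/2\le1-3\delta$. So induction in \eqref{eq:traj} shows that the iterates decrease strictly and remain in $I$. There $W$ is quadratic, so each $\tau$ in \eqref{eq:energy} vanishes, while $g_k>g_{k-1}>0$. Thus $\Delta_W>0$, and Lemma \ref{lem:transfer}(ii) applies.
\end{proof}

\subsubsection{Irregular tails}

\begin{proof}[Proof of Theorem \ref{thm:negative}(ii)]
For odd $J\ge3$ put $h_J=2\sin(\pi/(2J))\le1$ and $\xi_n=\cos(n\pi/J)$. For the potential $x^2/2$, a leapfrog step of size $h_J$ is linear with eigenvalues $e^{\pm i\pi/J}$. Its $2J$th power is the identity, and the positions reached from $(1,0)$ are the $\xi_n$.

We change the value of the potential at these points without changing its gradient nearby. Fix a smooth $\sigma:\R\to[0,1]$ which is $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Take the nodes
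\[
0<\xi_{(J-1)/2}<\dots<\xi_0=1<2 .
\]
The first positive node is $h_J/2$, and all gaps are at least $h_J^2/2$. Set $b_J(u)=-h_J^2u^2/4$ at nodes $u\le1$, and $b_J=0$ outside $(0,2)$. Between consecutive nodes $u<u'$ set
\[
b_J(y)=b_J(u)+\big(b_J(u')-b_J(u)\big)\,\sigma\Big(\frac{y-u}{u'-u}\Big).
\]
Then $b_J$ is smooth, constant near each node, and supported in $[h_J/6,2]$. We have $|b_J(u')-b_J(u)|\le h_J^2u'(u'-u)/2$, and $y\ge u'/3$ wherever $b_J'(y)\ne0$. Therefore
\[
|b_J'(y)|\le\tfrac32\|\sigma'\|_\infty h_J^2|y|,\qquad|b_J''|\le2\|\sigma''\|_\infty .
\]
Let $(J_j)$ list, infinitely often each, all odd $J\ge3$ with $3\|\sigma'\|_\infty h_J^2\le1$. Choose $R_j$ so that the intervals $[R_jh_{J_j}/6,2R_j]$ are disjoint and escape to infinity. The potential
\[
U(x)=1+\frac{x^2}2+\sum_jR_j^2\,b_{J_j}(x/R_j)
\]
has the stated properties.

Fix a listed $J$, take $\e=h_J$, and let $j\to\infty$ through indices with $J_j=J$. Fix $p_0$, $L$ and $v\in[-1,1]$, and start from $x_0=R_j+v$. The iterates for $x^2/2$ are $R_j\xi_n+O(1)$. For large $j$ we have $U'(x)=x$ at these points, so they are also the iterates for $U$. If $2J$ divides $L$, then $x_L=x_0$. Otherwise $\xi_L\ne1$, and \eqref{eq:energy} applied to $x^2/2$ gives
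\[
R_j^{-2}\Delta\to\frac{\e^2}8(\xi_L^2-1)+b_J(\xi_L)-b_J(1)=\frac{\e^2}8(\xi_L^2-1)+\frac{\e^2}4\big(1-(\xi_L^+)^2\big)>0 .
\]
In both cases the probability of moving tends to zero. By dominated convergence, the average of $P(x,\{x\})$ over $[R_j-1,R_j+1]$ tends to one, whatever the law of $L$. Proposition \ref{prop:stuck} completes the proof.
\end{proof}

\section{Results for redrawn step-sizes}

Without \textbf{B3} the expansion in Lemma \ref{lem:expand} is unavailable. It survives in a weak form for a single step whose starting time is averaged along the exact trajectory. Fix $W\in\W$ and $y\ne0$, and keep the notation of \eqref{eq:G}. Let $\Delta_h(t)$ be the energy error of one step of size $h$ for $W$ from $(y(t),q(t))$.

\begin{lem}\label{lem:weak}
For every $\varphi\in C_c^\infty(0,\infty)$,
\[
\lim_{h\downarrow0}h^{-3}\int\varphi(t)\Delta_h(t)\,dt=-\int\dot\varphi(t)G(t)\,dt .
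\]
\end{lem}

\begin{proof}
Let $(x',p')$ be the result of the step. As $f$ is locally Lipschitz, locally uniformly in $t$ we have
\begin{align*}
x'-y(t+h)&=\int_0^h(h-u)\big(f(t+u)-f(t)\big)\,du=O(h^3),\\
p'-q(t+h)&=\int_0^h\Big(\frac h2-u\Big)\dot f(t+u)\,du+O(h^4)=O(h^2).
\end{align*}
The second line uses $\nabla W(x')=f(t+h)+O(h^3)$ and an integration by parts. The exact flow conserves energy, so
\[
\Delta_h(t)=\big\langle f(t+h),x'-y(t+h)\big\rangle+\int_0^h\Big(\frac h2-u\Big)\big\langle q(t+h),\dot f(t+u)\big\rangle\,du+O(h^4).
\]
The first term divided by $h^3$ converges boundedly and almost everywhere to $\langle f,\dot f\rangle/6$. The integral of the second against $\varphi$ equals
\[
\int\Big\langle\dot f(t),\int_0^h\Big(\frac h2-u\Big)\varphi(t-u)\,q(t-u+h)\,du\Big\rangle dt .
\]
The $u$-derivative of $\varphi(t-u)q(t-u+h)$ is $-(\dot\varphi q-\varphi f)(t)+o(1)$, uniformly. The weight $h/2-u$ has integral zero and first moment $-h^3/12$. So the inner integral is $h^3(\dot\varphi q-\varphi f)(t)/12+o(h^3)$. The required limit is therefore
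\[
\frac1{12}\int\varphi\,\langle f,\dot f\rangle\,dt+\frac1{12}\int\dot\varphi\,\langle q,\dot f\rangle\,dt,
\]
and integrating the first term by parts gives $-\int\dot\varphi\,G\,dt$.
\end{proof}

We say that $\pi$ satisfies a logarithmic Sobolev inequality with constant $\lambda>0$ if, for every probability measure $\mu$ with a positive $C^1$ density,
\[
2\lambda\,\mathrm{KL}(\mu\,\|\,\pi)\le\int\Big\|\nabla\log\frac{d\mu}{d\pi}\Big\|^2d\mu .
\]
The link with the Polyak--\L{}ojasiewicz inequality is known; see Chewi and Stromme \cite{cs}. We need only the following simple form.

\begin{lem}\label{lem:lsi}
If $\nabla U$ is $M$-Lipschitz and this inequality holds, then \textbf{B1} holds with $m\ge\lambda$.
\end{lem}

\begin{proof}
Take $\mu=N(x,I)$. Then $|\int U\,d\mu-U(x)|\le Md/2$, so $\mathrm{KL}(\mu\|\pi)=U(x)+O(1)$. The divergence tends to infinity with $\|x\|$, because the unit ball about $x$ has fixed $\mu$-mass and vanishing $\pi$-mass. Hence $U(x)\to\infty$. The right side of the inequality is at most $(\|\nabla U(x)\|+(M+1)\sqrt d)^2$. Divide by $2U(x)$ and let $\|x\|\to\infty$.
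\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:redrawn}]
Let $E$ be the support of $\nu$ in $(0,\infty)$, which accumulates at zero. Fix $W\in\W$ and a unit vector $y$.

Suppose that $\Delta_h(t)\ge0$ for all $t>0$ and $h\in E$. By Lemma \ref{lem:weak}, $G$ has a non-negative distributional derivative, and so agrees almost everywhere with a non-decreasing function. Since $q(t)\to0$ and $\dot f$ is locally bounded, that function tends to $G(0)$ as $t\downarrow0$. Thus $G\ge G(0)$ almost everywhere on $(0,\infty)$, contradicting Lemma \ref{lem:fall}.

So $\Delta_h(t)<0$ for some $t>0$ and $h\in E$. Consider the schedule made of $\lfloor t/h'\rfloor$ steps of size $h'\in E$ followed by one step of size $h$. By \eqref{eq:conv}, its energy error from $(y,0)$ tends to $\Delta_h(t)$ as $h'\to0$. Hence some schedule with entries in $E$ has $\Delta_W(y,0;\be)<0$.

For schedules of a given length, $\Delta_W(y,0;\be)$ is jointly continuous in $(W,y,\be)$. By compactness of $\W$ and of the sphere, finitely many such schedules serve all pairs $(W,y)$. Let $N$ be the greatest of their lengths. Every neighbourhood of each of them has positive probability, so Lemma \ref{lem:transfer}(i) applies. The last sentence of the theorem is Lemma \ref{lem:lsi}.
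\end{proof}

\section{Discussion}

\subsection{Other randomisations}

A common implementation draws one step-size per trajectory. The proof of Theorem \ref{thm:fixed} covers this, provided that $\e\le\e_0$ with positive probability and that, given such an $\e$, every $1\le\ell\le T_*/\e$ is a possible value of $L$. We do not know whether this weaker randomisation is enough to remove \textbf{B3}. Nor have we treated the boundary case $T_*=1/\sqrt m$, or large fixed step-sizes when $\beta=2$.

\subsection{Quantitative bounds}

Our results are qualitative, as are those of \cite{lbbg}. The constants $\e_0$, $N$ and $a$ come from compactness arguments. The proof of Theorem \ref{thm:redrawn} uses schedules that may be very improbable, so it gives no useful rate.

\subsection{Practitioner guidelines}

For non-convex potentials of quadratic growth, it can matter that the integration time is spread over a whole interval starting near zero, since different points in the tails may need different times. The interval should extend beyond $1/\sqrt m$. By Lemma \ref{lem:lsi}, going beyond $1/\sqrt\lambda$ is enough when the gradient is Lipschitz and a logarithmic Sobolev constant $\lambda$ is known. Theorem \ref{thm:negative}(i) shows that a smaller step-size is no substitute. For homogeneous tails with $4/3<\beta<2$ and $\kappa$ somewhere negative, no position-independent tuning restores geometric ergodicity, and a reparametrisation or a different sampler should be considered.

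\end{document}
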